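# Which Numbers Can Replace the Golden Ratio? Exact Convergence Rates of Finite-state Line-search Algorithms

Claude

*Autonomous unpublished manuscript*

The Golden-Section algorithm converges at a rate that does not depend on the function being minimised. We ask which other rates can be obtained in this way from the finite-state algorithms, or cycles, of Pronzato, Wynn and Zhigljavsky. There is a cycle whose $n$th uncertainty interval has length of order $\beta^{-n}$ for every uniextremal function if and only if $\beta$ is a weak Perron number with $1<\beta\leqslant(1+\sqrt5)/2$. For symmetric functions, and cycles with a finite Markov partition, the corresponding set consists of all weak Perron numbers in $(1,2)$. Their logarithms are exactly the values at which the Kolmogorov and second-order Rényi entropies of such a cycle can coincide. The cycles constructed for symmetric functions keep their logarithmic rate for locally symmetric functions, wherever the minimiser lies.

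## 1. Introduction

A line-search algorithm locates the minimiser $x^*$ of a uniextremal function $f$ by enclosing it in shorter and shorter intervals. As a rule, the length $L_n$ of the $n$th interval depends on $f$. The Golden-Section (GS) algorithm is an exception: it gives $L_n=\varphi^{-n}$ for every $f$, where $\varphi=(1+\sqrt5)/2$. Kiefer [3] showed that no faster rate can be guaranteed.

Pronzato, Wynn and Zhigljavsky [5] placed GS in a large family of algorithms, called cycles, which use only finitely many configurations of points once the interval is renormalised. For symmetric $f$ a cycle generates a piecewise linear dynamic system. They identified two average convergence rates, $H$ and $E_\rho$, with the Kolmogorov and Rényi entropies of this system, noted that $H\geqslant E_\rho$, and gave cycles for which both approach $\log2$. Other algorithms that improve on GS for symmetric or locally symmetric functions are studied in [6, 7, 10].

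These works start from an algorithm and compute its rates. Here we consider the inverse problem, which does not appear to have been studied. Which numbers $\beta$ can take the place of $\varphi$, in the sense that some cycle has $L_n$ of order $\beta^{-n}$ whatever the function?

The answer is arithmetic. A real algebraic integer $\beta>1$ is a *weak Perron number* if all its conjugates have modulus at most $\beta$, and a *Perron number* if the other conjugates have modulus less than $\beta$. We show that the possible values are exactly the weak Perron numbers in $(1,\varphi]$. Thus $\sqrt2$ occurs, while $3/2$ and $\sqrt5-1$ do not. If $f$ is symmetric and the cycle has a finite Markov partition, the possible values are exactly the weak Perron numbers in $(1,2)$. This also determines the common values of $H$ and $E_\rho$ for such cycles. The partition assumption cannot be dropped, since without it every algebraic number in $(1,2)$ occurs.

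The closest earlier results are Lind's characterisation of the spectral radii of non-negative integer matrices [4] and Thurston's characterisation of the entropies of postcritically finite interval maps [9]; see [2] for a recent theorem of the same type. We borrow from [4, 9] the use of a lattice of algebraic integers and an invariant cone, and from [8, 9] the contraction of conjugates by a Pisot number. The maps constructed there do not, however, come from search algorithms. In a cycle, the two branches leaving a state are determined by a single new point, and every branch must lead to another state, even one that the earlier observations exclude. Constraints on the form of a map can restrict its entropy severely: many Perron numbers in $(1,2)$ are not realised by postcritically finite maps with one turning point [9].

Section 2 recalls the definition of a cycle. General uniextremal functions are treated in Section 3 and symmetric functions in Section 4. Section 5 contains examples, Section 6 deals with local symmetry, and Section 7 concludes.

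## 2. Renormalisation and cycles

A function $f$ on $[0,1]$ is *uniextremal* if it is strictly decreasing on $[0,x^*]$ and strictly increasing on $[x^*,1]$. Before each iteration we have a *bracket* $(A,e,B)$, where $[A,B]$ is the uncertainty interval and $e\in(A,B)$ is the *carried point*. We *test* a new point $e'\in(A,B)\setminus\{e\}$ and put
$$a=\min(e,e'),\qquad b=\max(e,e'),\qquad c=(a+b)/2 .$$
If $f(a)\geqslant f(b)$, the outcome is $(L)$ and the new bracket is $(a,b,B)$. Otherwise the outcome is $(R)$ and the new bracket is $(A,a,b)$. We call $c$ the *midpoint* of the test.

The *gaps* of a bracket are $(s,t)=(e-A,B-e)$. With $(p,q,r)=(a-A,b-a,B-b)$, the old gaps are $(p,q+r)$ or $(p+q,r)$, and the new gaps are
$$(q,r)\ \text{ under }(L),\qquad (p,q)\ \text{ under }(R). \tag{1}$$
A bracket is *renormalised* by the increasing affine map that sends $[A,B]$ to $[0,1]$.

**Definition 1.** *A **process** is a finite set of states $i$, each with a pair $(e_i,e_i')$ of distinct points of $(0,1)$ and two successors $\mathscr L(i)$, $\mathscr R(i)$, such that*
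$$e_{\mathscr L(i)}=\frac{b_i-a_i}{1-a_i},\qquad e_{\mathscr R(i)}=\frac{a_i}{b_i}.$$
*It is a **cycle** if its directed graph is strongly connected.*

We distinguish states by their indices. Two states may therefore share the same $e$, as in [5, Example 7], and we also allow them to share the same pair $(e,e')$. Every process contains a cycle, namely any minimal non-empty set of states closed under $\mathscr L$ and $\mathscr R$.

The *contraction* $\omega$ of an edge leaving $i$ is $1-a_i$ for $(L)$ and $b_i$ for $(R)$. The length $L_n$ is the product of the first $n$ contractions, so it tends to zero geometrically.

**Definition 2.** *A cycle has **universal ratio** $\beta$ if, for some initial state, $L_n^{1/n}\to1/\beta$ for every continuous uniextremal function.*

## 3. Rates that do not depend on the function

### 3.1. Weights

**Lemma 1.** *A cycle has universal ratio $\beta$ if and only if there are weights $h_i>0$ such that $h_j=\beta\omega h_i$ for every edge $i\to j$ with contraction $\omega$. In that case $\beta^nL_n$ lies between two positive constants, for all initial states and all sequences of outcomes.*

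**Proof.** If the weights exist, then $\beta^nL_n$ is a ratio of two of them.

Conversely, we first check that every sequence of outcomes with infinitely many $(L)$ and infinitely many $(R)$ is produced by some $f$. The brackets shrink to a point $x^*$ interior to all of them. Put $f(0)=f(1)=2$ and $f(x^*)=0$, give the value $1/n$ to the point that becomes an endpoint at iteration $n$, and interpolate linearly. This $f$ is continuous and uniextremal. The point retained at iteration $n$ either becomes an endpoint later or equals $x^*$, so $f$ produces the prescribed outcomes.

Repeating a closed walk that uses both outcomes now shows that the product of the numbers $\beta\omega$ along it is $1$. Any closed walk can be concatenated with one that uses both outcomes, so the product is $1$ along every closed walk. Since the graph is strongly connected, the weights exist. □

### 3.2. Splitting and rounding

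To *split a gap in ratio* $\theta$ is to place $e'$ in that gap, at a fraction $\theta$ of its length from $e$. Define
$$\nu(s,t)=\max\{\max(s,t),\ \varphi\min(s,t)\}.$$
Then $\nu$ is symmetric and $\nu(x,y)\leqslant\max(x,\varphi y)$. If $s\leqslant t$ and $t$ is split in ratio $\varphi^{-2}$, then $(p,q,r)=(s,t/\varphi^2,t/\varphi)$, so that
$$\nu(p,q)\leqslant\nu(s,t)/\varphi,\qquad \nu(q,r)\leqslant\nu(s,t)/\varphi. \tag{2}$$

Let $F\subset\mathbb R$ be a number field with ring of integers $\mathcal O$. For $g\in F$, let $\|g\|$ be the largest value of $|\sigma(g)|$ over the embeddings $\sigma:F\to\mathbb C$ other than the identity, with $\|g\|=0$ if $F=\mathbb Q$.

Recall that $\mathcal O$ is a lattice in $F\otimes\mathbb R$. Hence only finitely many $g\in\mathcal O$ satisfy given bounds on $|g|$ and $\|g\|$. Also, there is a constant $D=D(F)>0$ such that, for all $t\in\mathcal O$ and $\theta\in(0,1)$, some $q\in\mathcal O$ satisfies
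$$|\sigma(q)-\theta\sigma(t)|\leqslant D\quad\text{for every embedding }\sigma, \tag{3}$$
including the identity. Then $t-q$ satisfies (3) with $1-\theta$ in place of $\theta$. Using $q$ instead of $\theta t$ will be called a *rounded split*.

Finally, every weak Perron number $\beta$ has a power $\gamma=\beta^m$ that is a Perron number. We recall the argument of Boyd [1]. Let $m$ be the number of conjugates of modulus $\beta$; their product is $\pm\beta^m$. An automorphism taking $\beta$ to such a conjugate $\beta'$ preserves the modulus of this product. It must therefore permute the $m$ factors, so $\beta'^m=\beta^m$.

### 3.3. The universal ratios

**Theorem 1.** *A number $\beta$ is the universal ratio of a cycle if and only if it is a weak Perron number and $1<\beta\leqslant\varphi$. If a cycle has universal ratio $\varphi$, then all its states have $(a_i,b_i)=(\varphi^{-2},\varphi^{-1})$, as in GS.*

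**Proof.** *Necessity.* Clearly $\beta>1$. Scale the bracket of state $i$ to have length $h_i$, as in Lemma 1, and let $(s_i,t_i)$ be its gaps. The gaps of the two successors are then $\beta$ times the pairs in (1). Hence each of $\beta s_i$ and $\beta t_i$ is a sum of one or two gaps of successors. The vector of all gaps is thus a positive eigenvector, with eigenvalue $\beta$, of a non-negative integer matrix. So $\beta$ is the spectral radius of this matrix, and is a weak Perron number.

The bound $\beta\leqslant\varphi$ follows from [3], but we prove it in order to obtain the case of equality. Put $W(s,t)=\varphi\max(s,t)+\min(s,t)$. Consider a state and assume, by reflection, that $s=p$ and $t=q+r$. If $t\geqslant s$, then
$$\varphi^{-2}W(p,q)+\varphi^{-1}W(q,r)\geqslant\varphi^{-2}(\varphi p+q)+\varphi^{-1}(\varphi r+q)=W(s,t)/\varphi. \tag{4}$$
If $t<s$, then $W(p,q)>\varphi s>W(s,t)/\varphi$. In that case some average of $W(p,q)$ and $W(q,r)$, with positive coefficients, strictly exceeds $W(s,t)/\varphi$.

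These averages define an irreducible stochastic matrix $P$ with $PW\geqslant(\beta/\varphi)W$, where $W_i=W(s_i,t_i)$. Summing against the stationary distribution gives $\beta\leqslant\varphi$.

If $\beta=\varphi$, then $PW=W$, so $W_i$ is constant. Moreover, every state has $t\geqslant s$ and gives equality in (4). It follows that $p=r\geqslant q$. The ratio $y_i\geqslant1$ of the longer gap to the shorter therefore satisfies $y_i=1+1/y_j$ for each successor $j$ of $i$. Thus $|y_i-\varphi|\leqslant|y_j-\varphi|/\varphi$, which forces $y_i=\varphi$ for all $i$.

*Sufficiency.* Let $\beta<\varphi$ be a weak Perron number. We first describe a rule without rounding. Fix $\theta_0\in(1/\beta,1)$, put $\delta=1-\theta_0$, and let $U_Q$ be the set of pairs $(s,t)$ with
$$\min(s,t)\geqslant\delta Q,\qquad\max(s,t)\geqslant Q,\qquad\nu(s,t)\leqslant9Q. \tag{5}$$
For a pair in $U_Q$, split the longer gap in ratio $\theta_0$ if its length is at most $3Q$, and in ratio $\varphi^{-2}$ otherwise.

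In both cases $p,r\geqslant\delta Q$ and $q\geqslant\theta_0Q$. After multiplication by $\beta$, the new pairs have $\nu\leqslant3\beta\varphi Q<8Q$ in the first case. In the second they have $\nu\leqslant9\beta Q/\varphi$, by (2). Since $q$ belongs to both new pairs and $\beta\theta_0>1$, the pairs $\beta(p,q)$ and $\beta(q,r)$ satisfy all of (5), with a margin that is a fixed positive multiple of $Q$.

Now let $\gamma=\beta^m$ be a Perron number and take $F=\mathbb Q(\gamma)$. Since $\|\gamma\|<\gamma$, there is $\mu>1$ with $\mu^m\|\gamma\|\leqslant\gamma$. Let $Q$ be a large integer. The states are the triples $(j,s,t)$, with $0\leqslant j<m$ and $s,t\in\mathcal O$, such that
$$\beta^j(s,t)\in U_Q,\qquad\|s\|\leqslant\mu^js,\qquad\|t\|\leqslant\mu^jt. \tag{6}$$
There are finitely many of them, and $(0,Q,Q)$ is one. In state $(j,s,t)$, make a rounded split of the longer gap, in the ratio prescribed for $\beta^j(s,t)$. If the new gaps are $(s',t')$, go to $(j+1,s',t')$ when $j<m-1$, and to $(0,\gamma s',\gamma t')$ when $j=m-1$.

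We check that (6) is preserved. Rounding changes $\beta^{j+1}s'$ and $\beta^{j+1}t'$ by at most $\gamma D$, which is within the margin for large $Q$. Next, suppose that $t$ is the gap being split. By (3), each of its two pieces $g$ satisfies
$$\|g\|\leqslant\mu^j(g+D)+D\leqslant\mu^{j+1}g$$
for large $Q$, because $g$ is at least a fixed positive multiple of $Q$. The other gap satisfies the same final bound trivially. When $j=m-1$, we then have $\|\gamma g\|\leqslant\|\gamma\|\mu^mg\leqslant\gamma g$, as required.

We have obtained a process with weights $h=\beta^j(s+t)$. By Lemma 1, any cycle contained in it has universal ratio $\beta$. □

## 4. Rates and entropies for symmetric functions

### 4.1. The dynamic process

If $f$ is symmetric about $x^*$, a test reveals on which side of its midpoint $x^*$ lies. The state and the renormalised minimiser then evolve by
$$(i,x)\to\Big(\mathscr L(i),\frac{x-a_i}{1-a_i}\Big)\ \text{ if }x\geqslant c_i,\qquad (i,x)\to\Big(\mathscr R(i),\frac{x}{b_i}\Big)\ \text{ if }x\leqslant c_i. \tag{7}$$
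A *trajectory* is a sequence obeying (7), with $x\in[0,1]$. We allow either move when $x=c_i$, so the way ties are broken will not matter.

**Definition 3.** *A process is **Markov** if the trajectories starting from the points $(i,c_i)$ together visit only finitely many points. It has **symmetric ratio** $\beta$ if there is a constant $C$ such that $C^{-1}\leqslant\beta^nL_n\leqslant C$ for all $n$ and all trajectories.*

The Markov property is the finiteness of the partition in [5, Section 5.2]. For a given initial state and $x^*$ uniform on $[0,1]$, the two criteria of [5] are
$$H=-\lim_{n\to\infty}\frac1nE\log L_n,\qquad E_\rho=-\lim_{n\to\infty}\frac1n\log EL_n .$$

**Theorem 2.** *For $\beta>1$, the following are equivalent.*

(i) *$\beta$ is a weak Perron number and $\beta<2$.*

(ii) *Some Markov cycle has symmetric ratio $\beta$.*

(iii) *Some Markov cycle has $H=E_\rho=\log\beta$ for some initial state.*

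It is immediate that (ii) implies (iii). We prove next that (iii) implies (i). The remaining implication occupies Sections 4.2 and 4.3.

**Proof that (iii) implies (i).** The finitely many points in Definition 3 divide the copies of $[0,1]$, one for each state, into intervals $I_1,\ldots,I_M$. The map (7) sends $I_j$ affinely, with slope $1/\omega_j$, onto a union of these intervals. Put $u_{jk}=1$ if this union contains $I_k$, and $u_{jk}=0$ otherwise. The intervals visited form a Markov chain with transition probabilities
$$p_{jk}=u_{jk}\,\omega_j|I_k|/|I_j| .$$

On each absorbing class, $-n^{-1}\log L_n$ converges almost surely to a constant. By bounded convergence, $H$ is an average of these constants. Choose a class that is reached with positive probability and whose constant $\rho$ satisfies $\rho\leqslant H$.

For real $\theta$, let $\Psi(\theta)$ be the logarithm of the spectral radius of $(p_{jk}\omega_j^\theta)$, restricted to this class. This matrix is irreducible, so $\Psi$ is real analytic. For any initial distribution on the class,
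$$\Psi(\theta)=\lim_{n\to\infty}n^{-1}\log EL_n^\theta .$$
Hence $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(\theta)\geqslant-\theta\rho$ by Jensen's inequality. Since the class is reached with positive probability,
$$-E_\rho\geqslant\Psi(1)\geqslant-\rho\geqslant-H .$$
Under (iii) these are equalities. Thus $\Psi(\theta)=-\theta\log\beta$ on $[0,1]$, and by analyticity for all $\theta$. At $\theta=-1$ the matrix is similar to $(u_{jk})$, restricted to the class. So $\beta$ is the spectral radius of a matrix of zeros and ones, and is a weak Perron number.

It remains to show that $\beta<2$. After an outcome $(L)$, the minimiser is at distance at least $(b-a)/2$ from the new left endpoint. Further outcomes $(R)$ keep this endpoint and shrink the bracket geometrically. Hence there is an $l$ such that no trajectory contains the word $LR^{l-1}$.

A path of length $n$ for $(u_{jk})$ is determined by its initial state, its outcomes and its last interval. The number of such paths is therefore $O((2^l-1)^{n/l})$, and $\beta\leqslant(2^l-1)^{1/l}<2$. □

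### 4.2. Cells and plans

Fix a weak Perron number $\beta<2$ and a Perron power $\gamma=\beta^m$, and take $F=\mathbb Q(\beta)$. All brackets, cells and test points below have coordinates in $F$.

We first build algorithms in which outcomes that contradict earlier observations are left undefined. Their speed comes from reflecting the carried point in the point at which we wish to cut, the device used for bisection in [10] and [5, Example 7].

A *position* is a bracket together with a *cell* $[u,v]\subset[A,B]$, $u<v$, in which the minimiser is supposed to lie. We use two kinds of test.

- A *dividing* test has $u<c<v$. The new cell is $[u,c]$ under $(R)$ and $[c,v]$ under $(L)$. If the new carried point is an endpoint of the new cell, we may extend the cell beyond that point.
- An *idle* test has $c\notin[u,v]$. Only one outcome is compatible with the cell, and the cell is unchanged.

**Definition 4.** *A **plan** is a finite directed graph whose vertices carry renormalised positions and tests of these two kinds. A dividing test has both outgoing edges, and an idle test has only the edge compatible with its cell. Each edge leads to a vertex carrying the resulting position. Every closed walk of length $n$ is required to have total contraction $\beta^{-n}$.*

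Deleting closed walks from a path leaves a path of bounded length. Hence
$$C^{-1}\leqslant\beta^nL_n\leqslant C\quad\text{along every path in a given plan.} \tag{8}$$
A trajectory that starts in a cell stays in the cells and never needs a missing edge.

Call a point of the cell *pinned* if it is an endpoint of the cell or is the carried point. Along a trajectory, a pinned point stays pinned. The midpoint of a dividing test is pinned after one step. A plan has at most three pinned points at each vertex.

A position is *regular* if
$$(A+e)/2\leqslant u<v\leqslant(e+B)/2 .$$
In a regular position we can *cut* at any $c\in(u,v)\setminus\{e\}$, by testing $e'=2c-e$. Indeed, regularity gives $A<e'<B$, and both resulting positions are again regular. A regular position is *outer* if $e\notin[u,v]$, and *inner* if $u<e<v$.

**Lemma 2.** *Every outer position belongs to a plan in which cells are never extended.*

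**Proof.** By Lind's theorem [4], the Perron number $\gamma$ is the spectral radius of a primitive non-negative integer matrix. Take a positive eigenvector with entries in $F$, and let $G$ be the set of these entries. For each $g\in G$, the number $\gamma g$ is a sum of elements of $G$, with repetitions allowed. Let $g_-$ and $g_+$ be the least and greatest elements of $G$.

Scale the given position so that the length of its cell is in $G$. Let $K$ be a multiple of $m$, and put $\varepsilon=\beta^{-K}$ and $d_0=2K\varepsilon g_+$. Take $K$ so large that $d_0$ is less than both $g_-$ and the distance from $e$ to the cell, and that
$$K\log_2\beta+1+2g_+/g_-\leqslant K-3. \tag{9}$$
This is possible because $1<\beta<2$.

For $g\in G$, call the position with bracket $(-g,-d_0,3g)$ and cell $[0,g]$ *standard*, and likewise its mirror image. Standard positions are outer. Consider any outer position whose cell has length in $G$ and is at distance at least $d_0$ from the carried point. We describe a block of exactly $K$ tests which leads from it to a standard position scaled by $\varepsilon$.

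Tile the cell by intervals with lengths in $\varepsilon G$. As long as the cell contains more than one tile, cut at an interior tile endpoint $c$ nearest to its centre. Then $|2c-u-v|\leqslant\varepsilon g_+$, so a cell of length $\ell$ is replaced by one of length at most $(\ell+\varepsilon g_+)/2$. After $\lceil K\log_2\beta\rceil$ cuts the length is at most $2\varepsilon g_+$, and each further cut removes a tile. By (9), a single tile remains after at most $K-3$ cuts.

If $e=u-d$ before one of these cuts, then
$$e'=v+d+(2c-u-v),$$
and the case $e>v$ is symmetric. So each cut reduces the distance from the carried point to the cell by at most $\varepsilon g_+$. This distance therefore stays above $K\varepsilon g_+$, and all the positions are outer.

Magnify the final position by $1/\varepsilon$, translate it, and reflect it if necessary. Its cell is then $[0,g]$ for some $g\in G$, and its carried point is $-d$ with $d>Kg_+$. Regularity gives $B\geqslant2g+d>3g$. Now test $-g$, then $-d_0$, and then a decreasing sequence of points of $[3g,B)$ ending with $3g$. Choose the length of this sequence so that the block has $K$ tests in all. The first two midpoints are negative and the others exceed $g$, so these tests are idle. They produce the bracket $(-g,-d_0,3g)$.

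Take one block for the given position and one for each standard position, and join them. Every closed walk consists of whole blocks, so the result is a plan. □

**Lemma 3.** *Every inner position belongs to a plan.*

**Proof.** Call $[u,e]$ and $[e,v]$ the *arms* of the position. A cut on an arm of length $\ell$ is *slow* if its distance $w$ from $e$ satisfies $\ell/2<w<\ell$. If $e$ is retained, the length of that arm becomes $w$. Otherwise the new position is outer, and we attach a separate copy of the plan of Lemma 2. We therefore need only follow the slow cuts that retain $e$.

With $k\geqslant1$ slow cuts, an arm of length $\ell$ can be reduced to any length $\ell'\in F$ with $2^{-k}\ell<\ell'<\ell$. It suffices to choose the intermediate lengths in $F$ close to a geometric progression. Use slow cuts on both arms to make them equal. Up to translation and scaling, this gives the *central* position, with bracket $(-2,0,2)$ and cell $[-1,1]$.

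Choose $K$ so large that $\varepsilon=\beta^{-K}$ satisfies $2^{3-K}<\varepsilon<2/9$, and put $w=3\varepsilon/2$. In the central position, cut at $w$ and then, if $0$ is retained, at $-w$. After these one or two tests the position is inner. One arm has length $w$, and the other has length $w$ or $1-2w$, which lies in $[w,1)$.

Reduce the first arm to $\varepsilon$ by one slow cut. Reduce the second to $\varepsilon$ by $K-2$ or $K-3$ slow cuts, so that $K$ tests have been made in all. The result is the central position scaled by $\varepsilon$, and we return to its vertex.

The attached plans have no edges back to this part of the graph. Hence all closed walks have the required contraction. □

**Lemma 4.** *Let $e\in F\cap(0,1)$ and let $Z\subset F\cap[0,1]$ be finite. The position with bracket $(0,e,1)$ and cell $[0,1]$ belongs to a plan in which every trajectory starting there from a point of $Z$ is pinned after a bounded number of steps.*

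**Proof.** Test $e\beta^{-1},e\beta^{-2},\ldots$ for as long as the outcome is $(R)$. After $j\geqslant1$ such outcomes the bracket is $(0,e\beta^{-j},e\beta^{1-j})$ and the cell is $[0,e\beta^{-j}(1+\beta)/2]$. These positions are all similar. Choose $j$ so large that the cell contains no non-zero point of $Z$, and let the edge $(R)$ at this vertex be a loop. Its contraction is $1/\beta$. An outcome $(L)$ at any of these vertices gives a regular position.

If the very first outcome is $(L)$, proceed in the same way towards $1$. That is, test $1-(1-e)\beta^{-j}$, $j=1,2,\ldots$, for as long as the outcome is $(L)$, and close a loop once the cell contains no point of $Z\setminus\{1\}$. Each outcome $(R)$ gives a regular position. All the tests so far are dividing.

In each of the finitely many regular positions obtained, cut successively at points of $Z$ that are interior to the current cell and differ from the current carried point. Each cut reduces the number of points of $Z$ interior to the cell, so this terminates. All points of $Z$ in the final cell are then pinned.

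If the carried point is now an endpoint of the cell, extend the cell slightly beyond it. Regularity is preserved, since $(A+e)/2<e<(e+B)/2$ in any bracket. The position is then outer or inner, and we attach a plan from Lemma 2 or Lemma 3.

The only points of $Z$ that reach the two loops are $0$ and $1$, and these are pinned from the start. □

### 4.3. Closing the cycle

We must still supply the missing edges. Each needs further states, and these bring further midpoints whose trajectories must be finite. The next lemma stops this regress, because its sets $\mathcal E$ and $Z$ depend only on the field.

**Lemma 5.** *There are finite sets $\mathcal E\subset F\cap(0,1)$ and $Z\subset F\cap[0,1]$ with the following property. For every $e\in F\cap(0,1)$ and every finite $X\subset F\cap[0,1]$, there is a finite tree of tests, starting from the bracket $(0,e,1)$ and providing for both outcomes of each test, such that at every leaf:*

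(a) *the renormalised carried point belongs to $\mathcal E$;*

(b) *each point of $X$, and each midpoint met on the way to the leaf, is either outside the bracket or is renormalised to a point of $Z$.*

**Proof.** Choose $\alpha\in\mathcal O$ with $\alpha>1$ and $\|\alpha\|\leqslant1/2$. Such a Pisot number exists by Minkowski's theorem; if $F=\mathbb Q$, take $\alpha=2$. Put $Q=20D$.

Multiply by a positive integer so that the three points of the bracket and the points of $X$ lie in $\mathcal O$. We keep a record of these points, and of all later test points and midpoints. Repeat the following operation.

- If the gaps satisfy $\nu<Q$, rescale by multiplying all recorded points by $\alpha$.
- If $\nu\geqslant Q$, make a rounded split of the longer gap in ratio $\varphi^{-2}$.

In the second case both pieces have length at least $Q/\varphi^3-D>0$. By (2), the new value of $\nu$ is at most $\nu/\varphi+\varphi D\leqslant0.7\,\nu$. Consequently, both operations occur infinitely often along every sequence of outcomes. After the first rescaling we always have $\nu<\alpha Q$, and the number of tests between consecutive rescalings is at most a constant $k_0=k_0(\alpha)$.

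Let $\Delta$ be the largest value of $\|y-y'\|$ over recorded points $y,y'$. By (3), in each embedding a new test point is within $D$ of a convex combination of recorded points. Its midpoint is then itself a convex combination of recorded points. So a test increases $\Delta$ by at most $D$, whereas a rescaling multiplies it by at most $1/2$.

Along every sequence of outcomes we therefore eventually have
$$\nu<\alpha Q\quad\text{and}\quad\Delta\leqslant2k_0D+1 .$$
Stop when this first happens. The resulting tree is finite, by König's lemma.

At a leaf with bracket $(A,e,B)$, every recorded point $y\in[A,B]$ satisfies
$$2(y-A)\in\mathcal O,\qquad0\leqslant y-A\leqslant2\alpha Q,\qquad\|y-A\|\leqslant2k_0D+1 .$$
This applies in particular to $y=e$ and $y=B$. Hence $(y-A)/(B-A)$ belongs to a finite set that is independent of the initial data. □

**Proof that (i) implies (ii) in Theorem 2.** Take $\mathcal E$ and $Z$ from Lemma 5. For each $e\in\mathcal E$, take the plan given by Lemma 4, and call its first vertex an *entry state*.

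Consider a trajectory that starts at the midpoint of an idle test. Idle tests occur only in the copies of the plan of Lemma 2, where successive unnormalised cells are nested. The starting point is thus at a fixed positive distance from all later cells. But each later bracket contains both this point and the current cell, and the brackets shrink geometrically. So the trajectory reaches a missing edge after a bounded number of steps.

For each missing edge, let $X$ be the finite set of renormalised points at which such trajectories arrive through that edge. Attach to the edge the tree given by Lemma 5 for its new bracket and this set $X$. By (a), each leaf can be identified with an entry state. Every state now has two successors, so we have a process.

The cell of an entry state is the whole of $[0,1]$. A trajectory that reaches an entry state therefore stays in its plan for ever. Thus an arbitrary trajectory consists of at most two paths in plans and one passage through a tree. By (8), the process has symmetric ratio $\beta$.

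For the Markov property, recall that the midpoint of a dividing test is pinned after one step. A trajectory from an idle midpoint, or from a midpoint in a tree, reaches an entry state in bounded time. By (b) it does so at a point of $Z$, and by Lemma 4 it is pinned a bounded time later. There are only finitely many pinned points, so the process is Markov.

Any cycle contained in this process inherits both properties. □

**Corollary 1.** *Every algebraic number $\beta\in(1,2)$ is the symmetric ratio of a cycle with coordinates in $\mathbb Q(\beta)$. If $\beta$ is not a weak Perron number, no cycle with this symmetric ratio is Markov.*

**Proof.** The Perron property was used only for the tiling in Lemma 2. In that proof take $G=\{1\}$, and divide the cell into $\lceil\beta^K\rceil$ equal tiles, of length between $\varepsilon/2$ and $\varepsilon$. For large $K$, a single tile again remains after at most $K-3$ cuts.

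After magnification the cell is $[0,g]$ with $g\leqslant1$, and $B\geqslant d>K$. Enlarge the cell to $[0,1]$ and make the idle tests as for $g=1$. Both (8) and the fact that trajectories stay in the cells are unaffected. The rest of the construction, with $X=\varnothing$, gives symmetric ratio $\beta$.

The second assertion follows from Theorem 2. □

## 5. Examples

The general constructions use many states, but some universal ratios need very few.

**Example 1.** The following cycle has universal ratio $\sqrt2$. The last two columns give the new carried point.

| $e$ | $e'$ | $L$ | $R$ |
|---|---|---|---|
| 1/4 | 3/4 | 2/3 | 1/3 |
| 1/3 | 5/6 | 3/4 | 2/5 |
| 2/5 | 3/5 | 1/3 | 2/3 |
| 3/5 | 2/5 | 1/3 | 2/3 |
| 2/3 | 1/6 | 3/5 | 1/4 |
| 3/4 | 1/4 | 2/3 | 1/3 |

From $e=1/3$ or $e=2/3$, the next two contractions are either $2/3$ and $3/4$, or $5/6$ and $3/5$. The algorithm is then back in one of these two states. Starting there, $L_{2n}=2^{-n}$ for every function.

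**Example 2.** Let $k\geqslant1$, and let $\beta>1$ solve $\beta^{k+1}=\beta^k+1$. The reciprocals of these numbers appear, in a different construction, in [5, Example 6]. Take the $2k$ states with gaps $(\beta^i,\beta^k)$, $0\leqslant i<k$, and their mirror images. Put
$$(p,q,r)=\begin{cases}(\beta^i,\beta^{k-1},\beta^{-1})&\text{if }i<k-1,\\(\beta^{k-1},\beta^{-1},\beta^{k-1})&\text{if }i=k-1.\end{cases}$$
After multiplication by $\beta$, the new gaps are $(\beta^{i+1},\beta^k)$ or $(\beta^k,1)$ in the first case, and $(\beta^k,1)$ or $(1,\beta^k)$ in the second. By Lemma 1, this cycle has universal ratio $\beta$. The case $k=1$ is GS, and $k=4$ gives the real root $1.3247\ldots$ of $\beta^3=\beta+1$.

**Example 3.** The number $3/2$ is less than $\varphi$, but it is not an algebraic integer. By Theorem 1, no cycle has $L_n^{1/n}\to2/3$ for all uniextremal functions. By Corollary 1, there is a cycle with rational coordinates for which $L_n$ has order $(2/3)^n$ for all symmetric functions. Its partition is necessarily infinite.

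## 6. Locally symmetric functions

Suppose now only that $f$ is uniextremal and that, for some $C_1,\kappa>0$,
$$f(x)-f(x^*)\sim C_1|x-x^*|^\kappa\quad\text{as }x\to x^*. \tag{10}$$
The algorithm can then be misled and pass through the trees of Lemma 5 repeatedly. These passages are too rare to affect the logarithmic rate, and no value of $x^*$ has to be excluded.

**Theorem 3.** *Let $\beta\in(1,2)$ be a weak Perron number. The cycle constructed in Section 4 satisfies $L_n^{1/n}\to1/\beta$ for every initial state and every uniextremal function satisfying* (10).

**Proof.** Suppose that the test made at time $n$, with midpoint $c_n$, has an outcome different from the symmetric one. Then $x^*$ lies between the two points compared, and by (10) the ratio of their distances from $x^*$ is $1+o(1)$. So there is a non-increasing sequence $\varepsilon_n\to0$ such that a different outcome is possible only if $|x^*-c_n|\leqslant\varepsilon_nL_n$.

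Suppose that the algorithm is in an entry state at time $k$, and next leaves the plan by the test made at time $n$. By induction on the intervening tests, $x^*$ is within $\varepsilon_kL_k$ of the cell at all times from $k$ to $n$.

The test at time $n$ is idle, so its midpoint is at distance at least $\eta L_n$ from the cell, where $\eta>0$ depends only on the cycle. Its outcome is incompatible with the cell. Hence $x^*$ is either on the opposite side of $c_n$ from the cell or within $\varepsilon_nL_n$ of $c_n$. In both cases
$$\eta L_n\leqslant2\varepsilon_kL_k .$$
By (8), this forces $n-k\to\infty$ as $k\to\infty$.

The number of passages through trees before time $n$ is therefore $o(n)$. Each passage, and each stay in a plan, changes $\log(\beta^nL_n)$ by a bounded amount. Hence $\log(\beta^nL_n)=o(n)$. □

## 7. Conclusions

The numbers that can replace the golden ratio in a finite-state line search are the weak Perron numbers in $(1,\varphi]$, and the largest value is attained only by the Golden Section. For symmetric functions and Markov cycles, the arithmetic condition is the same and the range becomes $(1,2)$.

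We have not estimated the least number of states needed for a given $\beta$. Nor have we determined which ratios remain possible if the new point must be a function of the renormalised carried point alone. Finally, Corollary 1 leaves open whether a transcendental number can be a symmetric ratio.
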